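# FAILURE OF ALMOST EVERYWHERE CALMNESS IN POLYNOMIAL OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild hypotheses, calmness holds at almost every perturbation of finitely many inequality constraints, and on a dense set of perturbations of a general finite-dimensional constraint. It is shown that density cannot be improved in optimal control, even for polynomial data. For each integer $L\ge1$, a problem is constructed with polynomial dynamics and cost, controls in a box, no state constraints, and one scalar endpoint equation $g=u$. It is solvable for every $u\in[-1,1]$, but no penalty $\alpha|g-u|^\theta$ with $\theta\ge1/L$ is exact at any irrational $u\in[-1,1]$. In the other direction, every real-analytic control-affine problem with a compact convex control set, bounded trajectories, and one scalar endpoint constraint has an exact penalty of some fixed order $\theta>0$ at almost every feasible level.

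**Key words.** calmness, exact penalization, optimal control, value function

**AMS(MOS) subject classifications.** 49K40, 49J15, 90C31, 93B03

**1. Introduction.** Calmness entered optimization through the work of Clarke [5], who used it to show that most problems have Lagrange multipliers. Burke [4] proved that it is equivalent to exact penalization for the problems

$$(\mathcal P_u)\qquad \text{minimize } f(v)\quad\text{subject to } g(v)\in C+u.$$

Here $X$ and $Y$ are normed spaces, $f:X\to\mathbb R\cup\{+\infty\}$, $g:X\to Y$, and $C\subset Y$ is nonempty and closed. We write $V(u)$ for the optimal value of $\mathcal P_u$.

Calmness is hard to verify, so it matters how often it holds. For finitely many inequality constraints it holds at almost every $u$ in any open set where $V$ is finite [6, §6.4]. For general $C$ in a finite-dimensional $Y$, Burke obtains a dense set of such $u$ [4, Prop. 3.1], and he ends by noting the gap between the two conclusions.

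Rough data easily produce this gap: take $g$ to be the identity and $f$ a suitable nowhere differentiable function. A finite-dimensional polynomial program cannot produce it, because its value function is semialgebraic and hence smooth almost everywhere on the set where it is finite (see [2] for related results). We show that a polynomial optimal control problem can produce it in an extreme form.

DEFINITION 1.1. Let $U\subset\mathbb R^m$ be nonempty, compact, and convex. Let $X:=L^1([0,T];\mathbb R^m)$, and let $\mathcal U\subset X$ be the set of controls with values in $U$. Suppose that for $v\in\mathcal U$ the solutions of the finite-dimensional system

$$\dot x=F_0(x)+\sum_{i=1}^m v_iF_i(x),\qquad x(0)=0,$$

exist on $[0,T]$ and lie in a common bounded set. We call $\mathcal P_u$ a *control problem* if $f(v)=\varphi(x(T))$ and $g(v)=h(x(T))$ on $\mathcal U$, and $f=+\infty$ off $\mathcal U$. It is *polynomial*, or *analytic*, if $F_0,\dots,F_m,\varphi,h$ are polynomial, or real-analytic.

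DEFINITION 1.2. Let $\theta>0$ and let $V(u)$ be finite. A control problem $\mathcal P_u$ is *calm of order $\theta$* if there is an $\alpha\ge0$ such that

$$V(w)+\alpha\|w-u\|^\theta\ge V(u)\quad\text{for all } w\in Y. \tag{1.1}$$

*Remarks.* (1) Since $V$ is bounded below, calmness of order one is calmness in the sense of [4, (2.1)]. For other orders see [16].

(2) We have $\operatorname{dist}(g(v)|C+u)=\inf\{\|w-u\|:g(v)\in C+w\}$. Hence (1.1) holds if and only if $V(u)$ is the infimum of the penalty function

$$P_{u,\alpha,\theta}(v):=f(v)+\alpha\operatorname{dist}(g(v)|C+u)^\theta .$$

Our main result is the following.

THEOREM 1.1. *For every integer $L\ge1$ there is a polynomial control problem with $12$ states, $7$ controls ranging over a box, $Y=\mathbb R$, and $C=\{0\}$, that has the following properties.*

(a) *For each $u\in[-1,1]$ the problem $\mathcal P_u$ has a solution, and*

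$$V(u)=\min\Big\{\sum_i k_i^{-s}\ :\ u=\sum_i k_i^{-d}\Big\}. \tag{1.2}$$

*Here $s$ is a fixed even positive integer, $d=Ls+1$, and the minimum is over all finite or infinite sequences of nonzero integers. The function $V$ is Hölder continuous on $[-1,1]$.*

(b) *If $u\in[-1,1]$ is irrational and $\theta\ge1/L$, then $\mathcal P_u$ is not calm of order $\theta$. Moreover, no solution of $\mathcal P_u$ is a local minimum of $P_{u,\alpha,\theta}$, for any $\alpha\ge0$.*

By [4, Thm. 1.1], the last assertion with $\theta=1$ says that $\mathcal P_u$ is calm at none of its solutions. The example meets the hypotheses of [4, Prop. 3.1], so its calm levels are dense in $[-1,1]$. They are nevertheless countable. The function $V$ is differentiable at no irrational point of that interval, and so has unbounded variation on every subinterval.

In finite dimensions, the Łojasiewicz inequality supplies exact penalties of small order for analytic data [11], [15]. For one constraint, this principle carries over to control problems at almost every level.

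THEOREM 1.2. *Consider an analytic control problem with $Y=\mathbb R$ and any nonempty closed $C\subset\mathbb R$. There is an integer $N\ge1$ such that, for every $\theta>0$, the set*

$$\{u: V(u)\text{ is finite and }\mathcal P_u\text{ is not calm of order }\theta\}$$

*has Hausdorff dimension at most $N\theta$. In particular, it has measure zero if $\theta<1/N$.*

The closest earlier work concerns Sard's theorem. Kupka [8] found a cubic function on $\ell^2$ whose critical values fill an interval. Its infinitely many coefficients serve as the weights in a digit expansion. Lerario, Rizzi, and Tiberio [9] realized this mechanism in a smooth control system and thereby disproved the sub-Riemannian Sard conjecture. Wang and Zelenko [14] then gave an equiregular counterexample. These results concern critical points of $g$, which need not be optimal. Indeed, the system in [9] is not analytic, and its singular length minimizers reach only a null set.

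For length minimization with the whole endpoint prescribed, the targets of singular minimizers form a nowhere dense set [1], [13], which is null under further hypotheses [12]. Theorem 1.1 makes no claim about that setting, since our cost is not a length and only one coordinate of the endpoint is prescribed. Łojasiewicz and Sussmann [10] showed that optimal cost functions need not be subanalytic, and sufficient conditions for exact penalization of endpoint constraints appear in [7]. We know of no earlier analytic control problem that fails to be calm on a set of positive measure.

We take the idea of a digit expansion from Kupka. Counting by means of a smooth dynamical system is also an old idea; see Brockett [3]. The difficulty here is that finitely many polynomials must generate infinitely many weights, and that small departures from the intended trajectories must never be profitable. We obtain the weights from winding numbers, which polynomial line integrals can measure to arbitrarily high order.

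In §2 we study the right side of (1.2). The system is constructed in §3, and Theorem 1.1 is proved in §4. The proof of Theorem 1.2, in §5, is independent of these sections.

**2. An arithmetic value function.** Fix $L$ and set

$$n:=64(L+1),\qquad s:=6n^2,\qquad d:=Ls+1,\qquad \beta:=s/d .$$

Then $s$ is even, $d$ is odd, and

$$\beta<1/L,\qquad n\beta\ge64. \tag{2.1}$$

In §§2–4, the letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $L$.

A *representation* of $u\in\mathbb R$ is a finite (possibly empty) or infinite sequence of nonzero integers $k_i$ whose *cost* $\sum k_i^{-s}$ is finite and for which $u=\sum k_i^{-d}$. Repetitions are allowed. Let $W(u)$ be the infimum of the costs of the representations of $u$.

PROPOSITION 2.1. (a) *$W$ is even and subadditive, and $W(u)\le K(|u|^\beta+|u|)$. Hence $W$ is $\beta$-Hölder on bounded sets.*

(b) *Every $u$ has an optimal representation.*

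(c) *There is a $T>0$, depending only on $L$, such that every optimal representation of a number in $[-1,1]$ satisfies $25\sum_i|k_i|^{-1/(n+1)}\le T$.*

*Proof.* (a) Changing signs gives evenness, and merging two representations gives subadditivity. If $0<u\le1$, the largest number $k^{-d}$ not exceeding $u$ is at least $2^{-d}u$. Subtract it and repeat. After $i$ steps the remainder is at most $(1-2^{-d})^iu$. Since $k^{-s}=|k^{-d}|^\beta$, the resulting representation costs at most $Ku^\beta$. For $u>1$, first remove the integer part using terms with $k=1$.

(b) Take a minimizing sequence of representations, each of cost at most $W(u)+1$. Arrange the terms $u_i=k_i^{-d}$ of each by decreasing modulus, padding with zeros if necessary. Then

$$|u_i|\le\big((W(u)+1)/i\big)^{1/\beta},$$

and this bound is summable because $\beta<1$. The set $\{k^{-d}:k\ne0\}\cup\{0\}$ is compact, so a subsequence converges term by term within it. Dominated convergence shows that the limit represents $u$, and Fatou's lemma shows that it is optimal.

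(c) Suppose that exactly $\mu$ terms of an optimal representation satisfy $2^j\le|k_i|<2^{j+1}$, and let $\sigma$ be the sum of the corresponding $k_i^{-d}$. Then $|\sigma|\le\mu2^{-jd}$, and also $|\sigma|\le W(u)\le K$. These terms represent $\sigma$ optimally, since otherwise we could replace them. By (a),

$$\mu\,2^{-(j+1)s}\le W(\sigma)\le K|\sigma|^\beta\le K\mu^\beta2^{-js}.$$

Thus $\mu\le K$, independently of $j$ and $u$. Summing over $j\ge0$ gives (c). □

The number $T$ in (c) will be our time horizon.

**3. A polynomial system that counts.** Identify $\mathbb R^2$ with $\mathbb C$ and write $\zeta\wedge\xi:=\operatorname{Im}(\bar\zeta\xi)$. Polynomials are always understood in the real coordinates. Let $A$ be the Taylor polynomial of degree $n$ of the principal argument $\operatorname{Arg}\zeta$ at $\zeta=1$. Define

$$\omega(\zeta;\xi):=\frac1{2\pi}\left[\frac{1-(1-|\zeta|^2)^n}{|\zeta|^2}\,\zeta\wedge\xi-A'(\zeta)\xi\right].$$

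This is linear in $\xi$ and polynomial of degree $2n-1$ in $\zeta$.

LEMMA 3.1. (a) *If $|\zeta-1|\le\frac12$, then $|\omega(\zeta;\xi)|\le K|\zeta-1|^n|\xi|$.*

(b) *Let $0\le\delta\le\frac12$. Let $\zeta(\cdot)$ be a Lipschitz path of length $\ell$ along which $\big||\zeta|^2-1\big|\le\delta$, with endpoints $\zeta_0,\zeta_1$ within $\delta$ of $1$. Write the total change of its argument as $2\pi k+\operatorname{Arg}\zeta_1-\operatorname{Arg}\zeta_0$, with $k\in\mathbb Z$. Then $|k|\le K(1+\ell)$, and*

$$\int\omega(\zeta;\dot\zeta)\,dt=k+O\big(\delta^n(1+\ell)\big),\qquad \frac1{2\pi}\int(\zeta-1)\wedge\dot\zeta\,dt=k+O\big(\delta(1+\ell)\big).$$

*Proof.* Since $d\arg\zeta=|\zeta|^{-2}\zeta\wedge d\zeta$, we have

$$2\pi\omega=d\arg\zeta-dA-(1-|\zeta|^2)^n\,d\arg\zeta,\qquad (\zeta-1)\wedge d\zeta=|\zeta|^2\,d\arg\zeta-d\operatorname{Im}\zeta .$$

The function $\operatorname{Arg}-A$ vanishes to order $n+1$ at $1$, which gives (a). Integrating the two identities gives (b). □

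We now rescale the unit circle to the circle of radius $\tau^2$ through the origin. Put

$$H(\tau,q):=|q+\tau^2|^2-\tau^4,\qquad \Omega(\tau,q;\xi):=\omega(1+q/\tau^2;\ \xi/\tau^2).$$

For $j\in\{s,d\}$, let $Q_j$ be the Taylor polynomial of degree $n-1$ of $\lambda\mapsto\lambda^{-j}$ at $\lambda=1$, and put

$$\Phi_j(\tau,a):=\tau^jQ_j(a/\tau^{5n-1}).$$

The function $\tau^{4n}\Omega$ is a polynomial. Since $j-(n-1)(5n-1)\ge5n$, the function $\Phi_j$ is a polynomial divisible by $\tau^{5n}$. Its purpose is the estimate

$$\Phi_j(\tau,k\tau^{5n})=\tau^jQ_j(k\tau)=k^{-j}+O(|k\tau-1|^n), \tag{3.1}$$

which holds when $|\tau|\le K$ and $|k\tau-1|\le\frac12$.

The states are $q,p\in\mathbb R^2$ and $\nu,\tau,b,c,a,z,y,r\in\mathbb R$, all starting at zero. The controls are $v_1,v_2\in[-1,1]$, $v_3,v_4\in[-1,1]^2$, and $v_5\in[0,1]$. The dynamics on $[0,T]$ are

$$\begin{aligned}
&\dot\nu=v_1,\qquad \dot\tau=\nu^nv_2,\qquad \dot q=v_3,\qquad \dot p=v_4,\\
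&\dot b=\tfrac1{2\pi}\,q\wedge v_3,\qquad \dot c=\tfrac1{2\pi}\,p\wedge v_4-v_5,\qquad \dot a=\tau^{5n}\,\Omega(\tau,q;v_3),\\
&\dot z=\Phi_d(\tau,a)\,\Omega(\tau,p;v_4),\qquad \dot y=\Phi_s(\tau,a)\,\Omega(\tau,p;v_4),\qquad \dot r=D,
\end{aligned} \tag{3.2}$$

where

$$D:=H(\tau,q)^2+H(\tau,p)^2+c^2+\nu^2\big(|q|^2+|p|^2+b^2\big)+|p|^2\big(|q|^2+(b-\tau^3)^2\big).$$

All right sides are polynomial and affine in the controls. Those for $a$, $z$, and $y$ are divisible by $\tau^n$. Each involves only states listed before it. Hence the trajectory exists for every $v\in X$, depends continuously on $v$, and is bounded by $K$ when $v\in\mathcal U$. We set

$$g(v):=z(T),\qquad R(v):=r(T)+|p(T)|^2,$$

and, for $v\in\mathcal U$,

$$f(v):=y(T)+M\,R(v).$$

The constant $M$ will be chosen in §4. None of the constants $K$ depends on it.

The system works as follows. Both $a$ and $b$ record the number $k$ of turns made by $q$ around its circle. The record $a$ is accurate to order $n$, while $b$ is coarse but has low degree, so that $D$ does not involve $n$. The term $D$ lets $p$ turn only when $k\tau$ is close to $1$, and the state $c$ forbids backward turns. Each turn of $p$ adds $k^{-d}$ to $z$ and $k^{-s}$ to $y$. Finally, $\nu$ unlocks the scale $\tau$, which is permitted only when the count is zero.

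PROPOSITION 3.2. *For every $u\in[-1,1]$ there is a $v\in\mathcal U$ with $g(v)=u$, $R(v)=0$, and $f(v)=W(u)$.*

*Proof.* Given an integer $k\ne0$, let $\rho:=|k|^{-1/(n+1)}$. Starting from a state where $\nu,\tau,q,p,b,c,a$ vanish, perform the following cycle. Controls not mentioned are zero.

1. Raise $\nu$ to $\rho$ at unit speed, apply $v_2=\operatorname{sign}k$ for time $\rho$, and lower $\nu$ to zero. Now $\tau=1/k$.
2. Move $q$ at unit speed around the circle $H(\tau,q)=0$, with winding number $k$. By Lemma 3.1(b) with $\delta=0$, we now have $b=k\tau^4=\tau^3$ and $a=k\tau^{5n}$.
3. Move $p$ once counterclockwise around the same circle at unit speed, with $v_5=\frac1{2\pi}p\wedge v_4$. This is admissible because $0\le p\wedge v_4\le2\tau^2$ there. By Lemma 3.1(b) and (3.1), $z$ changes by $k^{-d}$ and $y$ by $k^{-s}$.
4. Undo step 2, and then undo step 1.

Throughout the cycle $D=0$, and at its end $\nu,\tau,q,p,b,c,a$ vanish again. Its duration is $6\rho+4\pi/|k|+2\pi/k^2\le25\rho$.

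Concatenate the cycles that belong to an optimal representation of $u$. By Proposition 2.1(c) they fit in $[0,T]$. Use the zero control for the remaining time. Since the trajectory is continuous, we obtain $z(T)=u$, $y(T)=W(u)$, and $R(v)=0$. □

**4. Calmness fails at the irrational levels.** We must show that no other control does better. The main step is that a trajectory on which $D$ is small produces a representation, up to an error of very high order.

PROPOSITION 4.1. *Let $v\in\mathcal U$ and $\varepsilon>0$. Suppose that $D\le\varepsilon^{32}$ along the trajectory and that $|p(T)|^2\le\varepsilon^{32}$. Then there are finitely many nonzero integers $k_i$, possibly none, such that*

$$z(T)=\sum_ik_i^{-d}+O(\varepsilon^n),\qquad y(T)=\sum_ik_i^{-s}+O(\varepsilon^n).$$

*Proof.* The trajectories are bounded, so the empty sum works when $\varepsilon$ exceeds any fixed positive constant. We may therefore assume that $\varepsilon$ is small. Put $\eta:=\varepsilon^8$. Since $D\le\eta^4$, we have $|H(\tau,q)|,|H(\tau,p)|,|c|\le\eta^2$ at all times, and

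$$|\nu|\ge\eta\ \Longrightarrow\ |q|,|p|,|b|\le\eta;\qquad\quad |p|\ge\eta\ \Longrightarrow\ |q|,|b-\tau^3|\le\eta. \tag{4.1}$$

We also have

$$\begin{aligned}
\dot a&=O(\varepsilon^n)&&\text{whenever } |\tau|\le2\varepsilon\text{ or }|q|\le3\eta,\\
\dot z,\dot y&=O(\varepsilon^n)&&\text{whenever } |\tau|\le2\varepsilon\text{ or }|p|\le3\eta.
\end{aligned} \tag{4.2}$$

For $|\tau|\le2\varepsilon$ this follows from divisibility by $\tau^n$. Otherwise Lemma 3.1(a) gives $\Omega=O(\varepsilon^{6n-2})$.

*Step 1: Intervals on which the scale is frozen.* Let $J$ be a component of $\{t\in[0,T]:|\nu(t)|<\eta\}$. Let $t_0$ be its left endpoint and put $\tau_0:=\tau(t_0)$. Then $\tau=\tau_0+O(\eta^n)$ on $J$. Also $|q(t_0)|,|b(t_0)|\le\eta$, either by (4.1) or because $t_0=0$.

Call $J$ *essential* if $|J|\ge\eta$ and $|\tau_0|\ge\varepsilon$. There are at most $T\varepsilon^{-8}$ essential components. Outside them $\dot a=O(\varepsilon^n)$, by (4.2). Indeed, $|q|\le\eta$ where $|\nu|\ge\eta$, and $|q|\le3\eta$ on components shorter than $\eta$, while $|\tau|\le2\varepsilon$ on components with $|\tau_0|<\varepsilon$.

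Let $J$ be essential, and let $t$ be a point of its closure with $|q(t)|\le\eta$. On $[t_0,t]$ we have $|H(\tau_0,q)|\le\eta^2+O(\eta^n)\le\eta$. Thus the path $\zeta=1+q/\tau_0^2$ satisfies the hypotheses of Lemma 3.1(b), with $\delta=\varepsilon^4$ and $\ell=O(\varepsilon^{-2})$. Replacing $\tau$ by $\tau_0$ in the polynomial that defines $\dot a$ causes an error $O(\eta^n)$. Hence there is an integer $k$ with

$$a(t)-a(t_0)=k\tau_0^{5n}+O(\varepsilon^{4n-2}),\qquad b(t)-b(t_0)=\tau_0^4\big(k+O(\varepsilon^2)\big). \tag{4.3}$$

*Step 2: The accurate record is reset.* Suppose that an essential $J$ is followed by another. Then $|\nu|=\eta$ at its right endpoint $t$, so $|q(t)|,|b(t)|\le\eta$. The second relation in (4.3) gives $|k|\le2\varepsilon^4+O(\varepsilon^2)$, whence $k=0$. By the first relation, $a$ changes by $O(\varepsilon^{4n-2})$ across $J$. Summing these changes and those outside the essential components, we obtain

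$$a(t_0)=O(\varepsilon^n)+O(\varepsilon^{4n-10})=O(\varepsilon^n) \tag{4.4}$$

at the left endpoint of every essential component.

*Step 3: The turns of $p$.* Let $I$ be a component of $\{t:|p(t)|>\eta\}$. Since $p(0)=0$ and $|p(T)|<\eta$, we have $|p|=\eta$ at both its endpoints. By (4.1), $I$ lies in one of the components $J$. Call $I$ *essential* if $|I|\ge\eta$ and this $J$ is essential. There are at most $T\varepsilon^{-8}$ essential $I$. As in Step 1, (4.2) shows that $\dot z,\dot y=O(\varepsilon^n)$ outside them.

Let $I$ be essential. At its left endpoint (4.1) gives $|q|\le\eta$ and $b=\tau_0^3+O(\eta)$. Apply (4.3) there, and call the resulting integer $k_I$. Dividing the second relation by $\tau_0^3$ gives the first formula below:

$$k_I\tau_0=1+O(\varepsilon^2),\qquad a=k_I\tau_0^{5n}+O(\varepsilon^n)\ \text{ on } I. \tag{4.5}$$

The second follows from (4.3), (4.4), and (4.2), since $|q|\le\eta$ on $I$. In particular, $k_I\ne0$.

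Lemma 3.1(b) also applies to $\zeta=1+p/\tau_0^2$ on $I$, again with $\delta=\varepsilon^4$ and $\ell=O(\varepsilon^{-2})$. Let $m_I=O(\varepsilon^{-2})$ be the integer that it provides. Since $v_5\ge0$, the change $\Delta c$ of $c$ across $I$ satisfies

$$-2\eta^2\le\Delta c\le\tau_0^4\big(m_I+O(\varepsilon^2)\big).$$

This forces $m_I\ge0$.

In the polynomials that define $\dot z$ and $\dot y$, replace $(\tau,a)$ on $I$ by the constant pair $(\tau_0,k_I\tau_0^{5n})$. By (4.5), this changes their integrals over $I$ by $O(\varepsilon^n|I|)$. By (3.1), (4.5), and Lemma 3.1(b), the new integrals equal

$$\big(k_I^{-j}+O(\varepsilon^{2n})\big)\big(m_I+O(\varepsilon^{4n-2})\big)=m_Ik_I^{-j}+O(\varepsilon^{2n-2}),$$

with $j=d$ for $z$ and $j=s$ for $y$. After summation over the essential $I$, the total error is $O(\varepsilon^n)+O(\varepsilon^{2n-10})=O(\varepsilon^n)$. Listing each $k_I$ exactly $m_I$ times completes the proof. □

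*Proof of Theorem* 1.1. (a) Let $v\in\mathcal U$, and write $u=g(v)$ and $R=R(v)$. Along the trajectory $D$ is nonnegative, vanishes at $t=0$, and is Lipschitz in $t$ with constant $K$. Hence $(\max D)^2\le K\int_0^TD\,dt\le KR$. Since $R$ is bounded, we also have $|p(T)|^4\le KR$.

If $R>0$, Proposition 4.1 therefore applies with $\varepsilon:=(KR)^{1/64}$, which is bounded. Put $u':=\sum k_i^{-d}$. By Proposition 2.1(a) and (2.1),

$$y(T)\ge W(u')-K\varepsilon^n\ge W(u)-K\varepsilon^{n\beta}\ge W(u)-K_0R,$$

where $K_0$ depends only on $L$. If $R=0$, the same conclusion follows on letting $\varepsilon\downarrow0$. With $M:=K_0+1$ we obtain

$$f(v)\ge W(g(v))+R(v)\qquad\text{for all } v\in\mathcal U. \tag{4.6}$$

Together with Proposition 3.2, this shows that $V=W$ on $[-1,1]$ and that the value is attained. Proposition 2.1 supplies the remaining assertions of (a).

(b) Let $u\in[-1,1]$ be irrational, and let $\bar v$ be any solution of $\mathcal P_u$. By (4.6), $R(\bar v)=0$, so $D\equiv0$ and $p(T)=0$.

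Let $E$ be a component of $\{t:p(t)\ne0\}$. On $E$ we have $\nu=0$ and $q=0$, so $\tau$ and $a$ are constant there. Moreover $\tau\ne0$, because $H(\tau,p)=0$. The proof of Proposition 4.1 applies to $\bar v$ for every small $\varepsilon$. A fixed point of $E$ lies in an essential interval $I$ once $\varepsilon$ is small enough. Letting $\varepsilon\downarrow0$ in (4.5), we find that $k_E:=1/\tau$ is an integer and that $a=k_E\tau^{5n}$ on $E$.

By Lemma 3.1(b) with $\delta=0$, the changes of $z$ and $y$ across $E$ are $m_Ek_E^{-d}$ and $m_Ek_E^{-s}$ for some integer $m_E$. Since $c\equiv0$ and $v_5\ge0$, we have $m_E\ge0$. Also $v_4=0$ almost everywhere on $\{p=0\}$. It follows that

$$u=\sum_Em_Ek_E^{-d}.$$

Because $u$ is irrational, infinitely many components have $m_E\ge1$. Their lengths tend to zero, and so do the positive numbers $\lambda_E:=m_E|k_E|^{-d}\le K|E|$.

For such an $E$, let $v^E$ be obtained from $\bar v$ by setting $v_4=0$ and $v_5=0$ on $E$. This replaces $p$ by zero on $E$ and leaves it unchanged elsewhere. It does not affect $\nu,\tau,q,b,c,a$. Thus $R(v^E)=0$, and

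$$|g(v^E)-u|=\lambda_E,\qquad f(v^E)=f(\bar v)-m_Ek_E^{-s}\le f(\bar v)-\lambda_E^\beta .$$

Consequently

$$P_{u,\alpha,\theta}(v^E)\le V(u)-\lambda_E^\beta+\alpha\lambda_E^\theta .$$

Since $\theta\ge1/L>\beta$, the right side is less than $V(u)=P_{u,\alpha,\theta}(\bar v)$ whenever $\lambda_E$ is small. Also $\|v^E-\bar v\|_{L^1}\le K|E|\to0$. Hence $\bar v$ is not a local minimum of $P_{u,\alpha,\theta}$. By Remark (2), the inequality (1.1) fails for every $\alpha$. □

*Remark.* Take finitely many independent copies of (3.2) and add their costs. The value function on the unit cube is then $\sum_jW(u_j)$. Thus, for any number of equality constraints, there is a polynomial control problem that is calm at no point of the cube with an irrational coordinate.

**5. Calmness of small order holds almost everywhere for one constraint.** We now consider an analytic control problem with $Y=\mathbb R$, and allow constants to depend on its data. If $g$ is constant on $\mathcal U$, then $V$ has only one finite value and (1.1) is trivial. We therefore assume that $g$ is not constant.

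LEMMA 5.1. *There are an integer $N_0\ge1$ and constants $\gamma,\sigma_0>0$ with the following property. For all $v\in\mathcal U$ and $0<\sigma\le\sigma_0$, the set*

$$\{g(v'):v'\in\mathcal U,\ f(v')\le f(v)+\sigma\}$$

*contains an interval of length at least $\gamma\sigma^{N_0}$ to which $g(v)$ belongs.*

*Proof.* Fix two controls in $\mathcal U$ whose $g$-values differ by $2\gamma_0>0$. Given $v$, one of them, say $v^*$, satisfies $|g(v^*)-g(v)|\ge\gamma_0$. Put

$$v_\lambda:=v+\lambda(v^*-v),\qquad \psi(\lambda):=g(v_\lambda)-g(v).$$

For $0\le\lambda\le1$ we have $v_\lambda\in\mathcal U$, and Gronwall's inequality gives $f(v_\lambda)\le f(v)+K\lambda$.

The data extend holomorphically to a complex neighborhood of a compact ball containing all admissible trajectories. By Gronwall's inequality again, there is a $\rho>0$, independent of $v$, such that for complex $\lambda$ within $\rho$ of $[0,1]$ the trajectory of $v_\lambda$ stays in a fixed compact part of that neighborhood. It depends holomorphically on $\lambda$.

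Thus $\psi$ belongs to the family of holomorphic functions on the $\rho$-neighborhood of $[0,1]$ that satisfy $|\psi|\le K$, $\psi(0)=0$, and $|\psi(1)|\ge\gamma_0$. This family is compact by Montel's theorem, and no member has a vanishing Taylor series at $0$. Hence there are $N_0$ and $\gamma_1>0$ such that every member has a Taylor coefficient at $0$ of index at most $N_0$ and modulus at least $\gamma_1$.

All norms on the polynomials of degree at most $N_0$ are equivalent. Applying this to the Taylor polynomial of $\lambda\mapsto\psi(\sigma\lambda)$, and bounding the remainder by Cauchy's estimates, we obtain

$$\max_{0\le\lambda\le\sigma}|\psi(\lambda)|\ge\gamma_2\sigma^{N_0}-K\sigma^{N_0+1}\ge\tfrac12\gamma_2\sigma^{N_0}$$

for some $\gamma_2>0$ and all small $\sigma$, uniformly in $v$. The interval $\{g(v_\lambda):0\le\lambda\le\sigma/K\}$ has the required properties. □

*Proof of Theorem* 1.2. Let $0<\sigma\le\sigma_0$. For each integer $j$, let $G_j$ be the union of all intervals of length at least $\gamma\sigma^{N_0}$ that are contained in $\{V<(j+1)\sigma\}$. We claim that

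$$\{V<j\sigma\}\subset G_j\subset\{V<(j+1)\sigma\}. \tag{5.1}$$

If $V(w)<j\sigma$, choose $v$ feasible for $\mathcal P_w$ with $f(v)<j\sigma$. Any $v'\in\mathcal U$ is feasible at the level $w+g(v')-g(v)$. Lemma 5.1 therefore gives $w\in G_j$. The second inclusion holds by definition.

The finite values of $V$ lie in a bounded interval. Hence only $O(1/\sigma)$ integers $j$ satisfy $(j-1)\sigma\le V(w)<j\sigma$ for some $w$. Let $Z(\sigma)$ be the union of the boundaries of the corresponding sets $G_j$. Every component of $G_j$ has length at least $\gamma\sigma^{N_0}$. So $Z(\sigma)$ has $O(\sigma^{-N})$ points in any fixed bounded interval, where $N:=N_0+1$.

Suppose that $V(w)<V(u)-2\sigma$, and choose $j$ with $(j-1)\sigma\le V(w)<j\sigma$. By (5.1), $w\in G_j$ and $u\notin G_j$. Therefore

$$\operatorname{dist}(u|Z(\sigma))\le|w-u|. \tag{5.2}$$

Now suppose that $V(u)$ is finite and that $\mathcal P_u$ is not calm of order $\theta$. Since $V$ is bounded below, there are points $w\ne u$ arbitrarily close to $u$ with $V(w)<V(u)-4|w-u|^\theta$. For each of them choose $\sigma=2^{-l}$ with $\sigma/2<|w-u|^\theta\le\sigma$. Then (5.2) applies, and we conclude that

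$$\operatorname{dist}\big(u|Z(2^{-l})\big)\le2^{-l/\theta}\qquad\text{for infinitely many } l.$$

Within a bounded interval, the points satisfying this inequality for a given $l$ are covered by $O(2^{lN})$ intervals of length $2\cdot2^{-l/\theta}$. The series $\sum_l2^{lN}2^{-l\kappa/\theta}$ converges for every $\kappa>N\theta$. The exceptional set therefore has $\kappa$-dimensional Hausdorff measure zero for all such $\kappa$. □

For the problem of Theorem 1.1 one must have $N\ge L$. Hence the order in Theorem 1.2 cannot be bounded below in terms of the numbers of states and controls, even for polynomial data. The proof of Theorem 1.2 relies on $Y$ being a line, and we do not know whether some positive order works almost everywhere when there are two or more equality constraints.
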